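\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Note on Counting Syndromes: The Quantum Hamming Bound\\
for Stabilizer Codes of Distance Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Every stabilizer code of distance five and dimension greater than one obeys the
quantum Hamming bound, whether or not it is degenerate. This note proves that
statement, over every finite field, by a short induction that counts syndromes.
The proof needs no linear programming, weight enumerators or Krawtchouk
polynomials.

\section{Bounds on Stabilizer Codes}\label{sec:bounds}

Two classical bounds on the size of a code have well-known quantum
counterparts. The first is due to Knill and Laflamme~\cite{knill97} for qubits
and to Rains~\cite{rains99} for larger alphabets.

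\begin{theorem}[Quantum Singleton Bound]\label{th:singleton}
If an $((n,K,d))_q$ stabilizer code has $K>1$, then $K\le q^{n-2d+2}$.
\end{theorem}

The second comes from sphere packing~\cite{gottesman96,ketkar06}. Write
\[
V_t(m)=\sum_{i=0}^{t}\binom{m}{i}(q^2-1)^i
\]
for the number of errors of weight at most $t$ on $m$ coordinates.

\begin{theorem}[Quantum Hamming Bound, Pure Codes]\label{th:pure}
If an $((n,K,d))_q$ stabilizer code is pure and $t=\lfloor (d-1)/2\rfloor$,
then $K\le q^n/V_t(n)$.
\end{theorem}

In a degenerate (impure) code, two correctable errors may have the same
syndrome, so sphere packing does not apply directly.
Gottesman~\cite[Section~7.3]{gottesman97} showed that the bound nevertheless
holds for binary stabilizer codes with $t\le2$. Ketkar et
al.~\cite{ketkar06} treated $d=3$ over all finite fields, and
Aly~\cite{aly07} treated $d=5$. Li and Xing~\cite{li10} obtained the bound for
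fixed $d$ and $q$ and large $n$. In 2026, Zhang and
Chen~\cite{zhang26a,zhang26b} proved it for all quantum codes with $K>1$,
including nonadditive ones, and Grishin and Zabokritskiy~\cite{grishin26}
proved a strengthening.

All of these works use linear programming bounds. Gottesman needs them for
short lengths, and the others build on the polynomial method of Ashikhmin and
Litsyn~\cite{ashikhmin99}. For $d=5$ that method starts from the MacWilliams
identities, computes the Krawtchouk transform of a squared Lloyd polynomial,
and ends with four polynomial inequalities in $n$ and $q$. We give a direct
proof of the full $d=5$ statement of~\cite{aly07}. The only result we import is
the description of stabilizer codes by additive codes. The proof does not cover
nonadditive codes.

\section{Counting Syndromes Gives the Bound for Distance $d=5$}\label{sec:main}

We start from Gottesman's observation~\cite{gottesman97}, developed further by
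Nemec and Tansuwannont~\cite{nemec23}, that errors avoiding the support of a
nontrivial stabilizer reach at most half of the syndromes. What we add is to
prove the bound for \emph{every set of at least nine coordinates} of a fixed
code. Supports can then be deleted one at a time, and the deletion can stop
once at most fourteen coordinates remain. At that point a Singleton-type
estimate suffices, together with Plotkin's averaging argument~\cite{plotkin60}
when $q=2$.

Let $\F_q$ have characteristic $p$. A \emph{word} is an element of
$(\F_q^2)^n$. Its support is the set of its nonzero coordinates, and its weight
is the size of its support. Words carry the nondegenerate $\F_p$-bilinear form
\[
\big\langle (x_i,z_i)_i,\,(x_i',z_i')_i\big\rangle
=\sum_{i=1}^n \operatorname{tr}_{q/p}(z_ix_i'-z_i'x_i).
\]
By~\cite{calderbank98,ketkar06}, an $((n,K,d))_q$ stabilizer code with $K>1$ is
described by an additive group $S$ of words such that $|S|=q^n/K$, the group
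$N=S^\perp$ contains $S$, and every word of $N\setminus S$ has weight at
least~$d$.

For a set $X$ of coordinates, let $S_X$ and $N_X$ consist of the words of $S$
and $N$ supported in $X$, and put $h(X)=|N_X|/|S_X|$. Thus $h(X)=1$ when
$|X|<d$. Let $\sigma(X)$ be the size of the projection of $S$ onto $X$. The
dual of this projection in $(\F_q^2)^X$ is $N_X$, so
\begin{equation}\label{eq:syndromes}
\sigma(X)=q^{2|X|}/|N_X|.
\end{equation}
Hence $\sigma(X)$ counts the cosets of $N_X$, that is, the syndromes of errors
supported in $X$. It is a power of $p$, it does not decrease as $X$ grows, and
it equals $q^n/K$ on the set of all coordinates.

\begin{theorem}\label{th:tool}
Disjoint sets of coordinates $X$ and $Y$ satisfy
\begin{align}
\sigma(X\cup Y)&\ge |S_Y|\,\sigma(X),\label{eq:delete}\\
\sigma(X\cup Y)^2&\ge \frac{q^{2|X\cup Y|}}{h(X)\,h(Y)}.\label{eq:product}
\end{align}
In particular,
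\begin{equation}\label{eq:small}
\sigma(T)\ge q^{|T|}\qquad\text{whenever } |T|\le 2(d-1).
\end{equation}
\end{theorem}

\begin{proof}
The projection of $S$ onto $X\cup Y$ maps onto the projection of $S$ onto $X$,
and the kernel contains a copy of $S_Y$. This gives~\eqref{eq:delete}.
Multiplying it by the same inequality with $X$ and $Y$ exchanged, and
using~\eqref{eq:syndromes}, gives~\eqref{eq:product}. For~\eqref{eq:small},
split $T$ into two sets of size less than $d$.
\end{proof}

Exchanging two correctable sets is the usual device behind the quantum
Singleton bound; see~\cite{cerf97} for an entropic proof of that bound
and~\cite{dehmel26} for a symplectic one. We can now prove the main result.

\begin{theorem}[Quantum Hamming Bound, $d=5$]\label{th:main}
For every prime power $q$, every $((n,K,5))_q$ stabilizer code with $K>1$, pure
or not, has
\[
K\le \frac{q^n}{1+n(q^2-1)+\binom n2(q^2-1)^2}.
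\]
\end{theorem}

\begin{proof}
Put $a=q^2-1$ and $V(m)=1+ma+\binom m2a^2$. If $n\le 8$, then~\eqref{eq:small}
gives $q^n/K\ge q^n$, contrary to $K>1$. So $n\ge9$, and it is enough to show
that
\[
\sigma(T)\ge V(m)\qquad\text{for every set $T$ of $m\ge 9$ coordinates.}
\]
We use induction on $m$.

If $S_T$ has no nonzero word of weight at most $4$, then neither has $N_T$. The
$V(m)$ words of weight at most $2$ supported in $T$ then lie in distinct cosets
of $N_T$, and we are done. So assume that $S_A\neq\{0\}$ for some $4$-set
$A\subseteq T$.

If $m\ge15$, then~\eqref{eq:delete} and the induction hypothesis give
\[
\sigma(T)\ge 2\,\sigma(T\setminus A)\ge 2V(m-4)\ge V(m).
\]
The last step holds term by term, since
$\frac{m}{m-4}\le\frac{m(m-1)}{(m-4)(m-5)}\le\frac{15\cdot14}{11\cdot10}<2$.

If $m\le14$ and $q\ge3$, then $a\ge8$. Applying~\eqref{eq:small} to eight
coordinates of $T$, we get
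\[
\sigma(T)\ge q^8=(a+1)^4\ge a^4+4a^3\ge 96a^2\ge 1+14a+91a^2=V(14)\ge V(m).
\]

If $m\le14$ and $q=2$, then Lemma~\ref{lem:binary} below gives
$\sigma(T)\ge512>436=V(10)$ for $m\le10$, and $\sigma(T)\ge1024>862=V(14)$ for
$m\ge11$.
\end{proof}

\begin{lemma}\label{lem:binary}
Let $q=2$ and $d=5$, and suppose that $S_T$ contains a nonzero word of weight
at most $4$. Then $\sigma(T)\ge2^9$ if $|T|\ge9$, and $\sigma(T)\ge2^{10}$ if
$|T|\ge11$.
\end{lemma}

\begin{proof}
All values of $\sigma$ and $h$ are powers of $2$, and we round accordingly. Let
$w(X)$ be the number of coordinates at which some word of $S_X$ is nonzero. In
a group of words, a given coordinate is nonzero in a fraction $0$, $\frac12$ or
$\frac34$ of the words. Summing the weights of the words of $N_X\setminus S_X$
and of $S_X$, and dividing by $|S_X|$, we obtain
\begin{equation}\label{eq:plotkin}
5\big(h(X)-1\big)+\tfrac12\,w(X)\le\tfrac34\,|X|\,h(X).
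\end{equation}

Let $|T|\ge9$, and choose a $5$-set $W\subseteq T$ with $S_W\ne\{0\}$. Since
$w(W)>0$, \eqref{eq:plotkin} gives $h(W)<4$, so $h(W)\le2$.
Applying~\eqref{eq:product} to $W$ and a $4$-set in $T\setminus W$ gives
$\sigma(T)^2\ge2^{17}$, so $\sigma(T)\ge2^9$.

If $|T|\ge11$, choose a $6$-set $U\subseteq T\setminus W$. For this
set,~\eqref{eq:plotkin} reads $h(U)\le10-w(U)$.
\begin{enumerate}
\item[i)] If $w(U)\ge3$, then $h(U)\le4$. By~\eqref{eq:product},
$\sigma(T)^2\ge2^{22}/(2\cdot4)=2^{19}$, so $\sigma(T)\ge2^{10}$.
\item[ii)] If $w(U)=0$, then $|N_U|=h(U)\le8$, so $\sigma(U)\ge2^9$
by~\eqref{eq:syndromes}. By~\eqref{eq:delete},
$\sigma(T)\ge|S_W|\,\sigma(U)\ge2^{10}$.
\item[iii)] If $w(U)$ is $1$ or $2$, then all words of $S_U$ vanish on some
$4$-set $B\subseteq U$. Hence $S_{U\setminus B}=S_U\ne\{0\}$ and
$N_B=S_B=\{0\}$, so that $\sigma(B)=2^8$. Using~\eqref{eq:delete} twice,
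$\sigma(T)\ge|S_W|\,|S_{U\setminus B}|\,\sigma(B)\ge2^{10}$.\qedhere
\end{enumerate}
\end{proof}

This completes the proof of Theorem~\ref{th:main}. The next section and the
appendix are not needed for it.

\section{Length of Double Error-Correcting MDS Codes}

A code is MDS if equality holds in Theorem~\ref{th:singleton}. As Aly
observed~\cite{aly07}, the Hamming bound limits the length of such a code.

\begin{lemma}
An $((n,K,5))_q$ MDS stabilizer code with $K>1$ has
\[
n\le\frac{q^2-3+\sqrt{(q^2-3)^2+8(q^8-1)}}{2(q^2-1)}.
\]
\end{lemma}

\begin{proof}
Here $q^n/K=q^8$, so $V_2(n)\le q^8$ by Theorem~\ref{th:main}. With
$y=n(q^2-1)$, this says that $y^2-(q^2-3)y-2(q^8-1)\le0$. Thus $y$ is at most
the larger root of this quadratic.
\end{proof}

\section{Appendix}

\subsection*{The Same Induction for Distance $d$ When $q^2\ge 6d$}

Over a large enough field, the induction works for other distances too. The
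result is a special case of~\cite{zhang26b}.

\begin{theorem}
Let $d\ge3$, $t=\lfloor(d-1)/2\rfloor$ and $q^2\ge6d$. Then every
$((n,K,d))_q$ stabilizer code with $K>1$ has $K\le q^n/V_t(n)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:small} and $K>1$, we have $n>4t$. We show by induction that
$\sigma(T)\ge V_t(m)$ for every set $T$ of $m\ge4t$ coordinates. Put
$M=4t^2+2t$, so that $\mathrm{e}M/t\le6d\le q^2$.

Let $m\le M$. Each word of weight at most $t$ is supported in some $t$-set.
Together with~\eqref{eq:small}, this gives
\[
V_t(m)\le\binom Mt q^{2t}\le(\mathrm{e}M/t)^t\,q^{2t}\le q^{4t}\le\sigma(T).
\]

Let $m>M$. If $S_T$ has no nonzero word of weight at most $2t$, then the words
of weight at most $t$ supported in $T$ lie in distinct cosets of $N_T$, and we
are done. Otherwise~\eqref{eq:delete} and the induction hypothesis give
$\sigma(T)\ge2V_t(m-2t)$, since $m-2t\ge4t$. For $i\le t$, a random $i$-subset
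of $T$ meets a fixed $2t$-subset with probability at most $2t^2/m<\frac12$.
Hence $2\binom{m-2t}{i}\ge\binom mi$, and so $2V_t(m-2t)\ge V_t(m)$.
\end{proof}

\end{document}
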